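# A short proof of benign overfitting for non-smooth two-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Gu (2023) proved that gradient descent drives a two-layer network with a possibly non-smooth activation to interpolate adversarially corrupted mixture data, while its test error stays below $\exp(-n\|\mu\|^4/(Cp))$. We give a short proof of their theorem, based on two observations. First, the exponential of every training margin stays between two fixed linear functions of time. This one invariant controls the loss ratios, the active neurons and the convergence rate. Second, the test error can be bounded from the norm of the weights and the outputs at the two cluster centers. The only probabilistic tools are Lipschitz concentration and Hoeffding's inequality. The proof also removes the logarithmic factor from the separation assumption and allows a larger stepsize.

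## 1 INTRODUCTION

A model that memorizes wrong labels can still predict well on new data. This is known as *benign overfitting* (Belkin et al., 2019; Bartlett et al., 2020). Xu and Gu (2023) established it for two-layer networks of finite width on a high-dimensional mixture model. Their activation need not be smooth, leaky or homogeneous, and training may continue forever.

Most of the work in their proof goes into two intermediate statements:

- The losses of any two training samples remain comparable at all times.
- On a random test input, with high probability, every neuron has a large pre-activation of the correct sign.

In this paper we prove the same theorem from two statements that are easier to establish:

- Each training margin $u_i(t)$ satisfies $e^{u_i(t)}\asymp 1+ht$, where $h$ is a rescaled stepsize.
- The margin at each of the two cluster centers is large compared with the norm of the weights.

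The first is stronger than a loss ratio bound, but its induction step amounts to adding two inequalities. It also contains the convergence rate. The second involves no random test input and needs only an average over the neurons. The whole proof consists of three lemmas and one short proposition.

### 1.1 Related Works

Loss ratio bounds were introduced by Chatterji and Long (2021) for linear classifiers. They were extended to smooth leaky networks by Frei et al. (2022), and to non-smooth networks by Xu and Gu (2023) and Kou et al. (2023a). Wang et al. (2024) study benign overfitting under adversarial training. For leaky ReLU there are also approaches through margin maximization. These treat KKT points (Frei et al., 2023), the hinge loss (Karhadkar et al., 2024), or the limiting direction of gradient descent with clean labels (Hashimoto, 2025). They do not cover the class of activations considered here.

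Our argument builds on the following ideas.

- The persistence of correctly signed active neurons, and the one-step margin estimate through difference quotients of the activation, are due to Xu and Gu (2023). Persistence also appears in Kou et al. (2023a). We reprove what we need.
- Kou et al. (2023b) show that the margins of ReLU and leaky ReLU networks on nearly orthogonal data are $\log t+O(1)$, using a lemma on sequences with increments of order $e^{-u}$. Their analysis also includes separate balance lemmas and a two-case loss ratio argument. Meng et al. (2023) compare training with auxiliary sequences in a convolutional model. Our simplification is to make the growth law itself the induction hypothesis, so that no balance argument remains.
- Expanding the weights along the training data follows Cao et al. (2022) and Kou et al. (2023b). Bounding the test error by Lipschitz concentration follows Frei et al. (2022). Kou et al. (2023a) treat the responses to signal and noise separately, in a model where these occupy different patches. We obtain a similar separation in the mixture model from Lipschitz continuity.

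### 1.2 Basic Notations

We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Throughout, $C$ is one sufficiently large constant, depending only on the parameters $\beta,\gamma$ defined below.

## 2 PROBLEM FORMULATION

The model is that of Xu and Gu (2023). For $W=(w_1,\dots,w_m)\in\mathbb R^{p\times m}$ and fixed signs $a_j\in\{-1,1\}$, let

$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle).\tag{1}$$

**Activation.** We assume that $\sigma(0)=0$ and that, for some $\gamma\in(0,1]$,

$$0\le\sigma(u)-\sigma(v)\le u-v\qquad(u\ge v),\tag{2a}$$
$$\sigma(u)-\sigma(v)\ge\gamma(u-v)\qquad(u\ge v\ge0).\tag{2b}$$

Let $\partial\sigma(u)$ be any number between the lower and upper limits of the difference quotients at $u$. Then $\partial\sigma\in[0,1]$, and $\partial\sigma(u)\ge\gamma$ for $u>0$. By (2a) and Cauchy–Schwarz, all weights $W,V$ and inputs $x,x'$ satisfy

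$$|f_W(x)-f_V(x')|\le\|W^\top x-V^\top x'\|.\tag{3}$$

**Initialization.** The signs $a_j$ are uniform and $w_j^{(0)}\sim\mathcal N(0,\omega_{\mathsf{init}}^2I_p)$. These variables are independent of each other and of the clean sample.

**Data Model.** Fix $\mu\in\mathbb R^p$. Let $\mathsf P_\star$ be the law of $(y\mu+z,\,y)$, where $y$ is a uniform sign and $z$ is independent of $y$, with $\mathsf Ez=0$ and $\mathsf Ezz^\top=I_p$. The law of $z$ has logarithmic Sobolev constant at most $\beta$. The clean sample consists of $n$ independent draws $(x_i,y_i^\star)$ from $\mathsf P_\star$, written $x_i=y_i^\star\mu+z_i$. The observed labels $y_i\in\{-1,1\}$ differ from $y_i^\star$ at no more than $\eta n$ indices, which an adversary may choose.

*Remark 1 (Lipschitz concentration).* We normalize the logarithmic Sobolev inequality as $\operatorname{Ent}(\psi^2)\le\beta\,\mathsf E\|\nabla\psi\|^2$. It is used only through the following standard consequence (Ledoux, 2001, Chapter 5). If $\phi$ is $L$-Lipschitz with $L>0$, then

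$$\mathsf P\big(\phi(z)-\mathsf E\phi(z)\ge sL\big)\le e^{-s^2/\beta}\qquad(s\ge0).\tag{4}$$

A standard Gaussian vector satisfies (4) with $\beta=2$.

**Training.** Let $\ell(u)=\log(1+e^{-u})$ and $\hat L(W)=\frac1n\sum_i\ell(y_if_W(x_i))$. Write

$$u_i(t)=y_if_{W^{(t)}}(x_i),\qquad g_i(t)=\frac1{1+e^{u_i(t)}},\qquad d_{ij}(t)=\partial\sigma(\langle w_j^{(t)},x_i\rangle).$$

Gradient descent on $\hat L$ with stepsize $\alpha$ is then

$$w_j^{(t+1)}=w_j^{(t)}+\frac{\alpha a_j}{n\sqrt m}\sum_{i=1}^n d_{ij}(t)\,g_i(t)\,y_ix_i.\tag{5}$$

**Generalization.** The test error is $p_{\mathsf{err}}(W)=\mathsf P_{(x,y)\sim\mathsf P_\star}(yf_W(x)\le0)$.

**Assumption on Parameters.** For a given $\delta\in(0,1/2)$, we assume

$$n\ge C\log(1/\delta),\tag{6a}$$
$$m\ge C\log(n/\delta),\tag{6b}$$
$$p\ge C\big(n\|\mu\|^2+n^2\log(n/\delta)\big),\tag{6c}$$
$$\eta\le1/C,\tag{6d}$$
$$0<\alpha\le n/(2p),\tag{6e}$$
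$$0<\omega_{\mathsf{init}}\le\alpha/\sqrt{mp},\tag{6f}$$
$$n\|\mu\|^4\ge Cp.\tag{6g}$$

*Remark 2 (The original assumptions).* In place of (6a), (6e) and (6g), Xu and Gu assume

$$n\ge C\log\frac m\delta,\qquad \alpha\le\frac1{Cp^2},\qquad \|\mu\|\ge C\Big(\frac pn\log\frac{mp}{n\delta}\Big)^{1/4}.$$

Each implies its counterpart above, the last because the logarithm is at least $1$ by (6c). The other assumptions are identical.

## 3 MAIN RESULTS

**Theorem 3.1.** *In the setting of Section 2, with probability at least $1-\delta$, both of the following hold.*

1. *(Perfect fitting) For every $\epsilon\in(0,1/2)$ and every $t\ge C\hat L(W^{(0)})/(\alpha\|\mu\|^2\epsilon)$,*
$$\hat L(W^{(t)})\le\epsilon,\tag{7}$$
$$y_if_{W^{(t)}}(x_i)>0\quad\text{for all }i\in[n].\tag{8}$$
2. *(Generalization) For every $t\ge1$,*
$$p_{\mathsf{err}}(W^{(t)})\le\exp\Big(-\frac{n\|\mu\|^4}{Cp}\Big).\tag{9}$$

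By Remark 2, this contains Theorem 3.1 of Xu and Gu (2023) in full.

### 3.1 Comparison with Previous Works

We know of no earlier simplification of the original proof at this level of generality. The table shows what becomes of its main parts. The numbers in the left column refer to Xu and Gu (2023).

| Original proof | This paper |
|---|---|
| Induction on three statements, with a two-case argument for the loss ratio (Lemmas 4.3, 4.4, C.1) | One induction without cases |
| A separate nonlinear recursion for the loss (Lemmas 4.5, 4.6, Propositions 4.2, 4.3) | The inequality $\ell(u)\le e^{-u}$ |
| Control of every neuron at a random input, then integration over the exceptional event (Lemmas 4.7, 4.8, F.1, Corollary 4.1) | Evaluation of the network at $\pm\mu$ |
| Anticoncentration, to show that every neuron is activated by many samples (Proposition B.4) | Not needed |
| Singular value bounds by tensorization and a net (Lemma B.3, Proposition B.3) | Not needed |

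The weaker assumptions come at no extra cost. In particular, the logarithm in the original separation condition pays for controlling all neurons on a test input, and this step no longer occurs.

## 4 ANALYSIS

We first fix a good event. On this event we follow the training margins by induction, and then evaluate the network at the cluster centers. Set

$$\kappa=\frac{\gamma^2}{40},\qquad\theta=\frac{\kappa^2}6,\qquad h=\frac{\alpha p}n\le\frac12.$$

### 4.1 Good Event

For each sample, define the set of correctly signed neurons that it activates at initialization:

$$S_i=\{j\in[m]:a_j=y_i,\ \langle w_j^{(0)},x_i\rangle>0\}.$$

Let $\mathcal E$ be the event that, for all $i,k\in[n]$ and $y\in\{-1,1\}$,

$$\big|\langle x_i,x_k\rangle-p\mathbf 1_{i=k}\big|\le\theta p/n,\tag{10}$$
$$\frac1n\sum_{l=1}^n|\langle y_lx_l-\mu,\mu\rangle|\le\theta\|\mu\|^2,\tag{11}$$
$$|\{l:y_l=y\}|\ge n/3,\qquad|S_i|\ge m/5,\tag{12}$$
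$$\|W^{(0)}\|_F\le2\alpha.\tag{13}$$

**Lemma 4.1.** *We have $\mathsf P(\mathcal E)\ge1-\delta$.*

The proof is a union bound, given in Appendix A.

### 4.2 Margins and Active Neurons

If the samples were exactly orthogonal, each margin would grow at a rate of order $he^{-u_i}$, so $e^{u_i}$ would grow at a rate of order $h$. Conversely, as long as all the $e^{u_i}$ grow in this way, the $g_i$ are comparable, and (10) makes the interaction between samples negligible. This suggests the following induction.

**Lemma 4.2 (Linear growth of exponentiated margins).** *On $\mathcal E$, for all $t\ge0$ and $i\in[n]$,*

$$\langle w_j^{(t)},x_i\rangle>0\quad\text{for all }j\in S_i,\tag{14}$$
$$\tfrac13+\kappa ht\ \le\ e^{u_i(t)}\ \le\ 3+4ht.\tag{15}$$

Adding $1$ to (15) and taking reciprocals gives

$$\frac1{4(1+ht)}\le g_i(t)\le\frac1{\kappa(1+ht)}.\tag{16}$$

*Proof.* At $t=0$, (14) holds by the definition of $S_i$. By (3) with $V=0$, followed by (10), (13), (6e) and (6c),

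$$|u_i(0)|\le\|W^{(0)}\|_F\|x_i\|\le2\alpha\sqrt{2p}\le n\sqrt{2/p}\le1.\tag{17}$$

This gives (15) at $t=0$.

Suppose that (14) and (15) hold at time $t$ for all samples. Fix $i$ and omit the argument $t$. By (5),

$$b_j:=\sqrt m\,a_jy_i\langle w_j^{(t+1)}-w_j^{(t)},x_i\rangle=\frac\alpha n\sum_{k=1}^n d_{kj}g_k\,y_iy_k\langle x_k,x_i\rangle.$$

By (16), $g_k\le4g_i/\kappa$ for every $k$. Hence (10) yields

$$|b_j-hg_id_{ij}|\le\frac{\theta h}n\sum_{k=1}^ng_k\le4\kappa hg_i.\tag{18}$$

For $j\in S_i$, (14) gives $d_{ij}\ge\gamma>4\kappa$, so $b_j>0$. Since $a_jy_i=1$, the pre-activation increases. This proves (14) at time $t+1$.

By (2a), we can write

$$\sigma(\langle w_j^{(t+1)},x_i\rangle)-\sigma(\langle w_j^{(t)},x_i\rangle)=\xi_j\langle w_j^{(t+1)}-w_j^{(t)},x_i\rangle,\qquad\xi_j\in[0,1].$$

The margin increment is therefore $\Delta:=u_i(t+1)-u_i(t)=\frac1m\sum_j\xi_jb_j$. For $j\in S_i$ both pre-activations are positive, so $\xi_j\ge\gamma$ by (2b). By (12), the average $\frac1m\sum_j\xi_jd_{ij}$ lies between $\gamma^2/5=8\kappa$ and $1$. Together with (18), this gives

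$$4\kappa hg_i\le\Delta\le2hg_i\le1.$$

For $\Delta\in[0,1]$ we have $\Delta\le e^\Delta-1\le2\Delta$. Also $e^{u_i}g_i\in[\frac14,1]$, because $e^{u_i}\ge\frac13$. Thus

$$\kappa h\ \le\ e^{u_i(t+1)}-e^{u_i(t)}=e^{u_i}(e^\Delta-1)\ \le\ 4h.$$

Adding this to (15) completes the induction. □

### 4.3 Generalization

Test noise typically moves the output by at most a multiple of $\|W\|_F$, whichever neurons it switches on or off. It is therefore enough to consider noiseless inputs.

**Proposition 4.1 (Reduction to the cluster centers).** *Let $W\ne0$ and $r\ge2$. If $yf_W(y\mu)\ge r\|W\|_F$ for both $y\in\{-1,1\}$, then $p_{\mathsf{err}}(W)\le e^{-r^2/(4\beta)}$.*

*Proof.* Let $\phi(z)=\|W^\top z\|$. This function is $\|W\|_F$-Lipschitz, and isotropy gives $\mathsf E\phi\le(\mathsf E\phi^2)^{1/2}=\|W\|_F$. By (3),

$$yf_W(y\mu+z)\ge r\|W\|_F-\phi(z).$$

An error thus forces $\phi(z)-\mathsf E\phi\ge\frac r2\|W\|_F$. Now apply (4). □

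**Lemma 4.3 (Weights and margins at the centers).** *Let $t\ge1$ and $T=\sum_{\tau=0}^{t-1}(1+h\tau)^{-1}$. On $\mathcal E$, for both $y\in\{-1,1\}$,*

$$\|W^{(t)}\|_F\le\frac{2\alpha T}\kappa\sqrt{\frac pn},\qquad yf_{W^{(t)}}(y\mu)\ge\frac\kappa3\,\alpha T\|\mu\|^2.$$

*Proof.* Summing (5) over time gives

$$w_j^{(t)}=w_j^{(0)}+\frac{\alpha Ta_j}{n\sqrt m}\sum_{i=1}^n\rho_{ij}\,y_ix_i,\qquad\rho_{ij}=\frac1T\sum_{\tau=0}^{t-1}d_{ij}(\tau)g_i(\tau).\tag{19}$$

By (14) and (16), we always have $0\le\rho_{ij}\le1/\kappa$, and $\rho_{ij}\ge\gamma/4$ when $j\in S_i$.

By (10),

$$\Big\|\sum_i\rho_{ij}y_ix_i\Big\|^2\le\frac1{\kappa^2}\sum_{i,k}|\langle x_i,x_k\rangle|\le\frac{2np}{\kappa^2}.$$

Hence $\|W^{(t)}\|_F\le2\alpha+(\alpha T/\kappa)\sqrt{2p/n}$ by (13). The first claim follows, since $T\ge1$, $p\ge n$ and $\kappa\le1/40$.

For the second claim, drop the initialization in (19) and replace each $y_ix_i$ by $\mu$. This defines a matrix $V$ with columns

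$$v_j=a_jc_j\mu,\qquad c_j=\frac{\alpha T}{n\sqrt m}\sum_{i=1}^n\rho_{ij}\ge0.$$

In the sum $yf_V(y\mu)=m^{-1/2}\sum_jya_j\,\sigma(ya_jc_j\|\mu\|^2)$, every term is nonnegative. The terms with $a_j=y$ are at least $\gamma c_j\|\mu\|^2$. By (12), at least $nm/15$ pairs $(i,j)$ satisfy $y_i=y$ and $j\in S_i$. Each such pair has $a_j=y$ and $\rho_{ij}\ge\gamma/4$. Therefore

$$yf_V(y\mu)\ge\frac{\gamma\alpha T\|\mu\|^2}{nm}\cdot\frac{nm}{15}\cdot\frac\gamma4=\frac{2\kappa}3\,\alpha T\|\mu\|^2.$$

By (3), (11) and (13), the cost of the replacement is

$$\begin{aligned}|f_{W^{(t)}}(y\mu)-f_V(y\mu)|&\le\|W^{(0)}\|_F\|\mu\|+\frac{\alpha T}{\kappa n}\sum_{i=1}^n|\langle y_ix_i-\mu,\mu\rangle|\\&\le\Big(\frac2{\|\mu\|}+\frac\kappa6\Big)\alpha T\|\mu\|^2.\end{aligned}$$

Since $\|\mu\|^4\ge Cp/n\ge C$, the factor in parentheses is at most $\kappa/3$. This proves the second claim. □

## 5 PROOF OF MAIN RESULTS

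We work on $\mathcal E$, which has probability at least $1-\delta$ by Lemma 4.1.

*Proof of (7) and (8).* By (17), $\hat L(W^{(0)})\ge\ell(1)>1/4$. By (6c), $h\ge\alpha\|\mu\|^2$. The assumption on $t$ therefore gives $\kappa ht\ge\kappa C/(4\epsilon)\ge1/\epsilon$. By (15), $e^{u_i(t)}\ge1/\epsilon>1$ for every $i$. Thus $u_i(t)>0$ and $\ell(u_i(t))\le e^{-u_i(t)}\le\epsilon$. □

*Proof of (9).* The margins in Lemma 4.3 are positive, so $W^{(t)}\ne0$. Dividing the two bounds of that lemma shows that Proposition 4.1 applies with

$$r=\theta\|\mu\|^2\sqrt{n/p}\ \ge\ \theta\sqrt C\ \ge\ 2,$$

where we used (6g). Hence $p_{\mathsf{err}}(W^{(t)})\le\exp\big(-\theta^2n\|\mu\|^4/(4\beta p)\big)$. This gives (9) for $C\ge4\beta/\theta^2$. □

## 6 CONCLUSION

The theorem of Xu and Gu follows from the linear growth of the exponentiated training margins and an evaluation of the network at two points. Neither step uses smoothness or homogeneity of the activation.

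Like the original proof, ours needs nearly orthogonal samples and a small corruption rate, and we have not optimized the constants. The full strength of the entrywise bound (10) is used in the estimate (18). An extension of this argument to dimensions below $n^2$ would have to replace that step.

## A PROOF OF LEMMA 4.1

We exclude four events, each of probability at most $\delta/4$. None of them involves the observed labels, so the adversary may see both the clean sample and the initialization.

### A.1 Proof of Eqns. (10) and (11)

Let $\lambda=\sqrt{3\beta\log(n/\delta)}$ and $\nu=\sqrt{3\beta/C}$. By (6a), $n\ge\log(n/\delta)$. Thus (6g) and (6c) give $\|\mu\|^4\ge C^2n\log(n/\delta)\ge C^2\log^2(n/\delta)$. From this and (6c),

$$\lambda\le\nu\|\mu\|,\qquad\lambda\le\nu\sqrt p/n.$$

Integrating the two-sided form of (4) gives $\operatorname{Var}\|z\|\le2\beta$. Since $\mathsf E\|z\|^2=p$, it follows that $0\le\sqrt p-\mathsf E\|z\|\le\sqrt{2\beta}\le\lambda$. By (4), each of the inequalities

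$$\big|\|z_i\|-\sqrt p\big|\le2\lambda,\qquad|\langle z_i,\mu\rangle|\le\lambda\|\mu\|,\qquad|\langle z_i,z_k\rangle|\le\lambda\|z_k\|\quad(k\ne i)$$

fails with probability at most $2(\delta/n)^3$. For the last one, condition on $z_k$. There are at most $2n^2$ inequalities, so all of them hold outside an event of probability at most $4\delta^3/n\le\delta/4$.

Suppose they hold. For large $C$ we have $\|z_i\|\le2\sqrt p$ and $\|\mu\|\le\sqrt p$. Hence $|\langle z_i,z_k\rangle-p\mathbf 1_{i=k}|\le6\lambda\sqrt p$ for all $i,k$, and

$$\big|\langle x_i,x_k\rangle-p\mathbf 1_{i=k}\big|\le\|\mu\|^2+8\lambda\sqrt p\le\Big(\frac1C+8\nu\Big)\frac pn.$$

Moreover, $y_ix_i-\mu=(y_iy_i^\star-1)\mu+y_iz_i$, so

$$\frac1n\sum_{i=1}^n|\langle y_ix_i-\mu,\mu\rangle|\le2\eta\|\mu\|^2+\lambda\|\mu\|\le\Big(\frac2C+\nu\Big)\|\mu\|^2.$$

Both factors in parentheses are at most $\theta$ for large $C$.

### A.2 Proof of Eqn. (12)

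Hoeffding's inequality (Hoeffding, 1963) states that a $\operatorname{Bin}(N,q)$ variable is at most $(q-s)N$ with probability at most $e^{-2s^2N}$, for every $s\ge0$.

Both clean classes therefore have at least $2n/5$ members, except with probability $2e^{-n/50}$, which is at most $\delta/4$ by (6a). After at most $\eta n\le n/15$ label changes, each class has at least $n/3$ members.

Next, condition on a clean sample satisfying (10), so that every $x_i\ne0$. For each $i$ and each sign $y$, the number of $j$ with $a_j=y$ and $\langle w_j^{(0)},x_i\rangle>0$ has law $\operatorname{Bin}(m,1/4)$. All $2n$ counts are at least $m/5$, except with probability $2ne^{-m/200}$, which is at most $\delta/4$ by (6b).

### A.3 Proof of Eqn. (13)

The matrix $W^{(0)}/\omega_{\mathsf{init}}$ is a standard Gaussian vector in $\mathbb R^{mp}$, and its norm has mean at most $\sqrt{mp}$. By the Gaussian case of (4) and by (6f),

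$$\|W^{(0)}\|_F\le2\omega_{\mathsf{init}}\sqrt{mp}\le2\alpha,$$

except with probability $e^{-mp/2}\le\delta/4$. □
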